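# Quantum Stochastic Riccati Equations for Mean-Field Backward Doubly Stochastic Control and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati equation of the linear quadratic (LQ) problem for mean-field backward doubly stochastic differential equations is identified. The coefficients are bounded, adapted to the forward noise, independent of the backward noise, and satisfy the usual contraction condition in $Z$. The weights are nonnegative and the control weight is uniformly positive. The Riccati equation is a pair of nonlinear Hudson–Parthasarathy equations for operators on Wiener space. It has a unique bounded nonnegative solution, which gives the value and the optimal feedback. For scalar constant coefficients, the first equation is solved by a Markov process whose jumps are steps of a discrete-time Riccati recursion. Suppose moreover that there is no interaction and that the backward noise coefficient contains both $Z$ and the control. Then, for generic exponential terminal states and initial weights, the value satisfies no algebraic differential equation in the horizon. Finally, an arbitrarily weak mean-field term can make the second equation noncommutative.

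**Keywords.** Mean-field backward doubly stochastic differential equations, Riccati equation, quantum stochastic calculus, normal martingales, differential transcendence.

## 1 Introduction

The controlled mean-field backward doubly stochastic differential equation (MF-BDSDE)

$$
\begin{aligned}
Y_t=\xi&+\int_t^T\mathbb E'[A^1Y+G^1Z+C^1v+A^2Y'+G^2Z'+C^2v']\,ds\\
&+\int_t^T\mathbb E'[D^1Y+H^1Z+F^1v+D^2Y'+H^2Z'+F^2v']\,d\overleftarrow B_s-\int_t^TZ\,dW_s,
\end{aligned}\tag{1.1}
$$

with a quadratic cost, was introduced by Wang–Zhu–Shi [20] as an application of their mean-field extension of Pardoux–Peng [13]. The coefficients are kernels in $(s,\omega,\omega')$, a prime denotes evaluation at $\omega'$, and $\mathbb E'$ integrates over $\omega'$. In [20], and later in Song–Wang [16], the optimal control is described through a coupled forward-backward system.

For other LQ problems such systems are decoupled by Riccati equations. See Yong [21] for forward mean-field equations, Lim–Zhou [11] for backward equations, Li–Sun–Xiong [10] for their mean-field version, and Sun–Wang [17] for random coefficients. Han–Peng–Wu [6] derived a generalized Riccati equation from a doubly stochastic problem without interaction. To our knowledge, all these equations are matrix valued.

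We ask what the Riccati equation of (1.1) is. Two features of (1.1) suggest that it is an object of another kind.

The first is that the kernels act as integral operators on random variables; the operation $\mathbb E^*$ of [20] produces their adjoints. The natural unknown is therefore an operator $P_t$ on $L^2(\mathcal F^W_t)$.

The second is that a component $z\,dW$ of the state reappears, an instant earlier, as $(Hz+Fv)\,d\overleftarrow B$. The cost attached to the latest increment of $W$ should thus come from $P_t$ by one step of a *discrete-time* Riccati recursion. Multiplication by a matrix-valued Itô process cannot behave in this way unless that step leaves $P_t$ fixed. An operator driven by the conservation process of Hudson–Parthasarathy [7] can.

We show that this is what happens, under standard boundedness, positivity and contraction conditions, for kernels that do not depend on $B$. Kernels depending on $B$, which [20] allows, are not treated. We obtain a uniquely solvable pair of quantum stochastic Riccati equations and a bounded optimal feedback.

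For scalar constant coefficients we solve the first equation by a one-dimensional jump process. We use it to show that, even without interaction, the value cannot in general be produced by finitely many rational differential equations in the horizon. This is in contrast with the setting of [11].

Several ideas are borrowed.

- The splitting into mean and fluctuation follows [21].
- Forward dynamic programming in the terminal state is due to Karnam–Ma–Zhang [9], who obtain a master equation for backward equations assuming that the value is smooth.
- Operator Riccati equations appear for forward mean-field problems in [22], and quantum ones appear in the control of quantum systems [1, 19]. Our control system is classical.
- The passage from quantum equations to jump processes follows the examples of the Azéma martingales (Émery [4], Parthasarathy [14]) and of Markov chains (Parthasarathy–Sinha [15]).

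The proofs require no knowledge of quantum probability.

Section 2 sets up the problem and an Itô formula. Section 3 solves the Riccati system, and Section 4 gives its probabilistic interpretation. Section 5 proves differential transcendence of the value. Section 6 treats an example and its mean-field perturbation.

## 2 Preliminaries

Let $W$ and $B$ be independent real Brownian motions on the product $\Omega=\Omega^W\times\Omega^B$ of two Wiener spaces. Put $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$, where $\mathcal F^B_{s,t}$ is generated by the increments of $B$ on $[s,t]$. Let $M^2(s,t)$ be the space of square integrable processes $x$ on $[s,t]$ such that $x_r$ is $\mathcal F_r$-measurable. States take values in $\mathbb R^n$ and controls in $\mathbb R^k$; we omit these spaces from the notation.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and

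$$
\mathcal W_t=L^2(\mathcal F^W_t),\qquad \mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F^W_t\vee\mathcal F^B_{0,T}],\qquad \bar x=\mathbb E[x|\mathcal F^W_T],\qquad \tilde x=x-\bar x .
$$

An *operator process* is a uniformly bounded family of operators $\Gamma_t$ on $\mathcal W_t$ such that $t\mapsto\Gamma_t\mathbb E_tx$ is measurable for each $x\in\mathcal W_T$. We extend $\Gamma_t$ to $L^2(\Omega)=\mathcal W_T\otimes L^2(\Omega^B)$ as $(\Gamma_t\mathbb E_t)\otimes I$. For fixed $t$, this extension commutes with $x\mapsto\bar x$ and with integration against $d\overleftarrow B$.

The data are operator processes

$$
\mathbf A=(A,G,C),\qquad \mathbf D=(D,H,F),\qquad \mathbf M=\operatorname{diag}(M,N,R),
$$

acting on triples $X=(Y,Z,v)$, a matrix $Q$, and a second set $\bar{\mathbf A},\bar{\mathbf D},\bar{\mathbf M},\bar Q$ of the same kind. On the data, the bar is only a label. Put

$$
f=\mathbf A\tilde X+\bar{\mathbf A}\bar X,\qquad g=\mathbf D\tilde X+\bar{\mathbf D}\bar X,\qquad \ell=\langle\mathbf M\tilde X,\tilde X\rangle+\langle\bar{\mathbf M}\bar X,\bar X\rangle .
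$$

For $\eta\in L^2(\mathcal F_t)$ and $v\in M^2(0,t)$, the state equation and the cost are

$$
-dY_r=f_r\,dr+g_r\,d\overleftarrow B_r-Z_r\,dW_r,\qquad Y_t=\eta,\tag{2.1}
$$

$$
J_t(\eta;v)=\langle Q\tilde Y_0,\tilde Y_0\rangle+\langle\bar Q\bar Y_0,\bar Y_0\rangle+\int_0^t\ell_r\,dr .\tag{2.2}
$$

The LQ problem is to minimize $J_T(\xi;\cdot)$ for a given $\xi\in\mathcal W_T$. The problem *without interaction* is obtained by replacing the barred data by the unbarred ones. We assume throughout:

**(H1)** The weights $\mathbf M,\bar{\mathbf M},Q,\bar Q$ are self-adjoint and nonnegative. There are $\delta>0$ and $\kappa<1$ with $R_t,\bar R_t\ge\delta I$ on $\mathcal W_t$ and $\|H_t\|\le\kappa$.

**Remark 2.1.** Suppose the kernels in (1.1) are bounded and adapted to $(W,W')$. Then (1.1) has the form (2.1), with $Ax=(\mathbb E'A^1)x$, $\bar Ax=Ax+\mathbb E'[A^2x']$, and so on. The cost in [20] is $J_T/2$, with $M=\bar M$ equal to multiplication by $\mathbb E'M^1+\mathbb E^*M^2$, and similarly for the other weights. The contraction condition of [20] implies our condition on $H$.

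**Lemma 2.1.** *Let $\eta\in L^2(\mathcal F_t)$ and $v,\varphi,\psi\in M^2(s,t)$. Equation (2.1) on $[s,t]$, with $f+\varphi$ and $g+\psi$ in place of $f$ and $g$, has a unique solution. With $c$ independent of $s,t$,*

$$
\sup_r\|Y_r\|^2+\int_s^t\|Z\|^2dr\le c\|\eta\|^2+c\int_s^t(\|v\|^2+\|\varphi\|^2+\|\psi\|^2)\,dr .
$$

**Proof.** Conditioning on $W$ splits the equation into

$$
-d\bar Y=(\bar{\mathbf A}\bar X+\bar\varphi)dr-\bar Z\,dW,\qquad
-d\tilde Y=(\mathbf A\tilde X+\tilde\varphi)dr+(g+\psi)\,d\overleftarrow B-\tilde Z\,dW.\tag{2.3}
$$

Solve these in order. The iteration and energy estimate of [13, Theorem 1.1] use the Lipschitz bounds only after taking expectations. They therefore apply to operator coefficients, and the only smallness needed is $\|H\|\le\kappa<1$. The bar of the second solution solves a homogeneous linear backward equation with zero terminal value, so it vanishes. $\square$

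For $\eta\in\mathcal W_T$ write $\eta_t=\mathbb E_t\eta=\eta_0+\int_0^t\zeta\,dW$. Let $\Xi=(\alpha,\beta,\gamma)$ be a triple of operator processes with $\alpha,\gamma$ self-adjoint, and put

$$
\Xi[y,z]=\langle\alpha y,y\rangle+2\langle\beta z,y\rangle+\langle\gamma z,z\rangle .
$$

For a self-adjoint operator process $P$, we write $dP\sim\Xi$ if, for all $\eta$ and $t$,

$$
\langle P_t\eta_t,\eta_t\rangle=\langle P_0\eta_0,\eta_0\rangle+\int_0^t\Xi_r[\eta_r,\zeta_r]\,dr .\tag{2.4}
$$

On exponential martingales, (2.4) is the weak form of the Hudson–Parthasarathy equation

$$
dP=\alpha\,dt+\beta\,da^-+\beta^*da^++(\gamma-P)\,da^\circ ,
$$

where $a^-,a^+,a^\circ$ are the annihilation, creation and conservation processes. Multiplication by a bounded Itô process with bounded coefficients satisfies (2.4) with $\gamma=P$.

**Lemma 2.2.** *Let $dP\sim\Xi$.*

*(i) If $Y,Z,f,g\in M^2(t_0,t_1)$ are any processes with $-dY=f\,dr+g\,d\overleftarrow B-Z\,dW$, then*

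$$
\langle P_rY_r,Y_r\rangle\Big|_{t_0}^{t_1}=\int_{t_0}^{t_1}\big(\Xi[Y,Z]-2\langle PY,f\rangle-\langle Pg,g\rangle\big)dr .\tag{2.5}
$$

*(ii) If $dx=a\,dr+z\,dW$, with $x,a,z$ square integrable and adapted to $W$, then*

$$
d(Px)=(Pa+\alpha x+\beta z)\,dr+(\beta^*x+\gamma z)\,dW .\tag{2.6}
$$

*In particular, $t\mapsto P_t\mathbb E_t$ is strongly continuous.*

Formula (2.6) is the description of quantum integrals given by Attal–Meyer [2].

**Proof.** (i) Expansion in a basis of $L^2(\Omega^B)$ extends (2.4) to $\eta\in L^2(\Omega)$. In particular $P$ is weakly continuous.

Let $[s,t]$ be a cell of a partition of $[t_0,t_1]$. Put $\Delta=\int_s^tf\,dr+\int_s^tg\,d\overleftarrow B$ and $\eta_r=\mathbb E_rY_t$, and let $\zeta$ be the integrand of this martingale. Then

$$
Y_s=\mathbb E_s(Y_t+\Delta),\qquad \int_s^t(Z-\zeta)\,dW=(I-\mathbb E_s)\Delta .\tag{2.7}
$$

Hence

$$
\int_s^t\|Z-\zeta\|^2dr\le2(t-s)\int_s^t\|f\|^2dr+2\int_s^t\|g_r-\mathbb E_sg_r\|^2dr .
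$$

Since $\mathbb E_sg_r\to g_r$ as $s\uparrow r$, the sum over cells tends to zero with the mesh. Also $\|\eta_r-Y_r\|\le\|Y_t-Y_r\|\to0$ uniformly.

The variable $P_sY_t$ is measurable for $\mathcal F^W_s\vee\mathcal F^B_{t,T}$, so it is orthogonal to $\int_s^tg\,d\overleftarrow B$. By (2.4), (2.7) and the Itô isometry,

$$
\langle P_tY_t,Y_t\rangle-\langle P_sY_s,Y_s\rangle=\int_s^t\big(\Xi_r[\eta_r,\zeta_r]-2\langle P_sY_t,f_r\rangle-\langle P_sg_r,g_r\rangle\big)dr
$$

up to an error of at most $c\sqrt{t-s}\int_s^t(\|f\|^2+\|g\|^2)dr$. Sum over the cells and use weak continuity and dominated convergence.

(ii) Polarize (2.5) between $x$ and an arbitrary martingale $\eta$. The result says that the two sides of (2.6), in integrated form, have the same inner product with $\eta_t$. Taking $x$ to be a martingale gives the strong continuity. $\square$

## 3 The unique solvability of the Riccati system

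For nonnegative operators $S,P$ on $\mathcal W_t$ and $x=(y,z,v)$, put

$$
h_t(S,P;x)=\langle\mathbf M_tx,x\rangle+2\langle Sy,\mathbf A_tx\rangle+\langle P\mathbf D_tx,\mathbf D_tx\rangle .
$$

Let $K=R+F^*PF$ and $L=C^*S+F^*PD$. Completing the square gives

$$
h(S,P;x)=\Xi(S,P)[y,z]+\|K^{1/2}(v-\Theta(y,z))\|^2,\qquad \Theta(y,z)=-K^{-1}(Ly+F^*PHz),\tag{3.1}
$$

where $\Xi(S,P)$ has the entries

$$
\begin{aligned}
\alpha&=M+SA+A^*S+D^*PD-L^*K^{-1}L,\\
\beta&=SG+D^*PH-L^*K^{-1}F^*PH,\\
\gamma&=N+H^*PH-H^*PFK^{-1}F^*PH .
\end{aligned}
$$

The barred data define $\bar h,\bar K,\bar\Theta,\bar\Xi$ in the same way. The *Riccati system* is

$$
dP\sim\Xi(P,P),\quad P_0=Q;\qquad\qquad d\Pi\sim\bar\Xi(\Pi,P),\quad \Pi_0=\bar Q .\tag{3.2}
$$

From now on $\Theta$ is evaluated at $(P,P)$ and $\bar\Theta$ at $(\Pi,P)$.

The cost is a bounded quadratic form in $(\eta,v)$, and $J_t\ge\delta\int_0^t\|v\|^2dr$. So there is a unique minimizing control, it is linear in $\eta$, and $V_t(\eta)=\min_vJ_t(\eta;v)$ is a nonnegative quadratic form, bounded uniformly in $t$.

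Consider the problem with horizon $t$, in which $\eta\in\mathcal W_t$ and $v_r$ is measurable for $\mathcal F^W_r\vee\mathcal F^B_{r,t}$. Write its value as $\langle\Pi_t\eta,\eta\rangle$, and its value without interaction as $\langle P_t\eta,\eta\rangle$. We first show that these operators solve (3.2).

**Lemma 3.1.** *For $s\le t$ and $\eta\in L^2(\mathcal F_t)$,*

$$
V_t(\eta)=\langle P_t\tilde\eta,\tilde\eta\rangle+\langle\Pi_t\bar\eta,\bar\eta\rangle=\min_{v\in M^2(s,t)}\Big\{\int_s^t\ell\,dr+V_s(Y_s)\Big\}.
$$

**Proof.** Expand $\eta$ and $X$ in an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(\mathcal F^B_{t,T})$. The coefficients of $e_0$ solve the state equation with horizon $t$. For $i\ge1$ the term $X^ie_i$ has zero bar, so $X^i$ solves the equation without interaction. The cost is the sum of the corresponding costs. The separate minimizers satisfy $\int\|v^i\|^2dr\le c\|\eta^i\|^2$, so they sum to an admissible control. This proves the first equality.

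The second holds because controls concatenate, and the state on $[s,t]$ depends only on $\eta$ and the control on $[s,t]$. $\square$

**Lemma 3.2.** *The value operators $(P,\Pi)$ solve (3.2).*

**Proof.** It suffices to treat $\Pi$, because $\Pi=P$ in the problem without interaction. Fix $\eta\in\mathcal W_T$, with martingale $\eta_r$ and integrand $\zeta_r$, and put $U(t)=\langle\Pi_t\eta_t,\eta_t\rangle$. Constants may depend on $\|\eta\|$.

*Step 1: expansion on a short interval.* Let $\tau=t-s>0$. Consider the state on $[s,t]$ with terminal value $\eta_t$ and control $v$. Put

$$
\mathcal N_0=\tau+\int_s^t\|\zeta\|^2dr,\qquad \mathcal N=\mathcal N_0+\int_s^t\|v\|^2dr .
$$

Lemma 2.1, applied to $(Y-\eta_\cdot,Z-\zeta)$, gives

$$
\sup_r\|Y_r-\eta_r\|^2+\int_s^t\|X\|^2dr\le c\,\mathcal N.\tag{3.3}
$$

By Lemma 3.1, $U(t)-U(s)$ is the minimum of $\mathcal C(v)=\int_s^t\ell\,dr+V_s(Y_s)-U(s)$. By (2.3) and (2.7),

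$$
\bar Y_s=\eta_s+\mathbb E_s\int_s^t\bar{\mathbf A}\bar X\,dr,\qquad \tilde Y_s=\mathbb E_s\Big(\int_s^t\mathbf A\tilde X\,dr+\int_s^tg\,d\overleftarrow B\Big).
$$

Inserting these into the formula for $V_s$ yields

$$
\mathcal C(v)=\int_s^t\Big(\Psi_r(\bar X_r)+\langle\mathbf M_r\tilde X_r,\tilde X_r\rangle+\langle P_s\mathbf D_r\tilde X_r,\mathbf D_r\tilde X_r\rangle\Big)dr+O(\sqrt\tau\,\mathcal N),\tag{3.4}
$$

where $\Psi_r$ is the convex function

$$
\Psi_r(x)=\langle\bar{\mathbf M}_rx,x\rangle+2\langle\Pi_s\eta_s,\bar{\mathbf A}_rx\rangle+\langle P_s\bar{\mathbf D}_rx,\bar{\mathbf D}_rx\rangle .
$$

*Step 2: absolute continuity.* By (3.3) and (3.4), $\mathcal C(0)\le c\mathcal N_0$. For small $\tau$ and every $v$,

$$
\mathcal C(v)\ge\delta\int_s^t\|v\|^2dr-c\sqrt{\tau\mathcal N}-c\sqrt\tau\,\mathcal N\ge\frac\delta2\int_s^t\|v\|^2dr-c\mathcal N_0 .
$$

Thus $|U(t)-U(s)|\le c\mathcal N_0$, and the minimizer satisfies $\mathcal N\le c\mathcal N_0$. So $U$ is absolutely continuous. In particular $\Pi$ and $P$ are weakly continuous, and hence are operator processes.

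*Step 3: lower bound for the derivative.* Fix a point $s$ where $U$ is differentiable. Require also that $s$ be a mean square Lebesgue point of $\zeta$, and of $r\mapsto\Gamma_rx$ and $r\mapsto\Gamma_r^*x$ for all data $\Gamma$ and all $x\in\mathcal W_T$. By separability and boundedness, almost every $s$ qualifies. Let $t\downarrow s$, so that $\mathcal N_0=O(\tau)$.

For controls with $\mathcal N=O(\tau)$, (2.7) gives $\int_s^t\|\bar Z-\zeta\|^2dr=O(\tau^2)$. With (3.3), this yields

$$
\int_s^t\big(\|\bar Y_r-\eta_s\|^2+\|\bar Z_r-\zeta_s\|^2+\|\tilde Y_r\|^2\big)dr=o(\tau).\tag{3.5}
$$

Put $v^*=\bar\Theta_s(\eta_s,\zeta_s)$ and $x^*=(\eta_s,\zeta_s,v^*)$. By (3.1), $\Psi_s(x^*)=\bar\Xi_s[\eta_s,\zeta_s]$, and the $v$-component of $\nabla\Psi_s(x^*)$ is zero. By the choice of $s$,

$$
\int_s^t\big(|\Psi_r(x^*)-\Psi_s(x^*)|+\|\nabla\Psi_r(x^*)-\nabla\Psi_s(x^*)\|^2\big)dr=o(\tau).
$$

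Take the minimizer in (3.4), drop the nonnegative terms in $\tilde X$, and use convexity and (3.5):

$$
U(t)-U(s)\ge\int_s^t\big(\Psi_r(x^*)+\langle\nabla\Psi_r(x^*),\bar X_r-x^*\rangle\big)dr+o(\tau)=\tau\Psi_s(x^*)+o(\tau).
$$

*Step 4: upper bound.* Take $v\equiv v^*$. Then $\tilde v=0$, and $\int_s^t\|\bar X-x^*\|^2dr=o(\tau)$ by (3.5). It follows that

$$
g_r=H_r\tilde Z_r+\bar{\mathbf D}_sx^*+\epsilon_r,\qquad \int_s^t\|\epsilon\|^2dr=o(\tau).
$$

Apply (2.7) to $\tilde Y$. Since $(I-\mathbb E_s)\bar{\mathbf D}_sx^*=0$, we obtain

$$
\Big(\int_s^t\|\tilde Z\|^2dr\Big)^{1/2}\le\kappa\Big(\int_s^t\|\tilde Z\|^2dr\Big)^{1/2}+o(\sqrt\tau).
$$

Hence $\int_s^t\|\tilde X\|^2dr=o(\tau)$, and (3.4) gives $\mathcal C(v^*)=\tau\Psi_s(x^*)+o(\tau)$.

Therefore $U'(s)=\bar\Xi_s[\eta_s,\zeta_s]$ almost everywhere. Together with Step 2, this is (2.4). $\square$

**Theorem 3.1.** *Under (H1), system (3.2) has exactly one solution $(P,\Pi)$ among nonnegative self-adjoint operator processes. For every $\xi\in\mathcal W_T$,*

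$$
\min_vJ_T(\xi;v)=\langle\Pi_T\xi,\xi\rangle .
$$

*The state equation with the feedback*

$$
v_t=\Theta_t(\tilde Y_t,\tilde Z_t)+\bar\Theta_t(\bar Y_t,\bar Z_t)\tag{3.6}
$$

*has a unique solution, and this $v$ is the unique optimal control.*

**Proof.** Existence is Lemma 3.2. Now let $(P,\Pi)$ denote any nonnegative solution, and let $\eta\in\mathcal W_t$. Apply (2.5) to $(\Pi,\bar Y)$ and to $(P,\tilde Y)$. Since

$$
\langle Pg,g\rangle=\langle P\mathbf D\tilde X,\mathbf D\tilde X\rangle+\langle P\bar{\mathbf D}\bar X,\bar{\mathbf D}\bar X\rangle,
$$

identity (3.1) gives

$$
J_t(\eta;v)=\langle\Pi_t\eta,\eta\rangle+\int_0^t\Big(\|K^{1/2}(\tilde v-\Theta(\tilde Y,\tilde Z))\|^2+\|\bar K^{1/2}(\bar v-\bar\Theta(\bar Y,\bar Z))\|^2\Big)dr .\tag{3.7}
$$

Thus $\langle\Pi_t\eta,\eta\rangle\le V_t(\eta)$.

We have no contraction condition for the closed-loop equation, so for the converse we solve it one Wiener chaos of $B$ at a time. Define $X^j=(Y^j,Z^j,v^j)$ recursively by

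$$
\begin{aligned}
-dY^0&=\bar{\mathbf A}X^0dr-Z^0dW,&Y^0_t&=\eta,&v^0&=\bar\Theta(Y^0,Z^0),\\
-dY^j&=\mathbf AX^jdr+g^{j-1}d\overleftarrow B-Z^jdW,&Y^j_t&=0,&v^j&=\Theta(Y^j,Z^j),
\end{aligned}
$$

where $g^0=\bar{\mathbf D}X^0$ and $g^j=\mathbf DX^j$ for $j\ge1$. At each stage the backward integrand is already known, so Lemma 2.1 applies. The backward integral raises the order of the $B$-chaos by one, and all the other operations preserve it. By uniqueness, $X^j$ lies in the $j$-th chaos.

Let $J^j$ be the expression (2.2) evaluated at $X^j$, and let $b_j=\int_0^t\langle Pg^j,g^j\rangle dr\ge0$. Formulas (2.5) and (3.1) give

$$
J^0+b_0=\langle\Pi_t\eta,\eta\rangle,\qquad J^j+b_j=b_{j-1}\quad(j\ge1).
$$

Therefore $\sum_jJ^j\le\langle\Pi_t\eta,\eta\rangle$, and so the orthogonal sum $v=\sum_jv^j$ converges in $M^2(0,t)$. The chaos components of its state solve the same triangular system with the given controls $v^j$. They are thus the $(Y^j,Z^j)$, and

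$$
V_t(\eta)\le J_t(\eta;v)=\sum_jJ^j\le\langle\Pi_t\eta,\eta\rangle .
$$

So $\Pi$ is the value operator. The pair $(P,P)$ solves the system without interaction, so $P$ is determined in the same way.

By (3.7), a control is optimal exactly when it satisfies (3.6). Since there is exactly one optimal control, the closed-loop equation has exactly one solution. $\square$

**Remark 3.1.** The feedback operators are bounded, and $N$ may be degenerate. Even for $g=0$, system (3.2) differs from the stochastic Riccati equation of [17]. That equation is solved there for uniformly positive $N$, without a uniqueness statement. On the other hand, our feedback is in general nonlocal in $\omega$.

## 4 Probabilistic interpretation for the Riccati equation

We now study $P$, which is the whole solution when there is no interaction. We assume:

**(H2)** $n=k=1$, and the unbarred data are constants with $M,N,Q\ge0$, $R>0$ and $|H|<1$.

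The entries of $\Xi(P,P)$ are then the following functions of $P$:

$$
\begin{aligned}
\alpha(p)&=M+(2A+D^2)p-\frac{(C+DF)^2p^2}{R+F^2p},\\
\beta(p)&=(G+DH)p-\frac{(C+DF)FH\,p^2}{R+F^2p},\qquad\quad \gamma(p)=N+\frac{H^2Rp}{R+F^2p}.
\end{aligned}
$$

Note that $\gamma(p)=\min_v\{N+Rv^2+p(H+Fv)^2\}$ is the Riccati map of the discrete-time system $z_{j+1}=Hz_j+Fv_j$.

Choose $\mathcal I=[0,\rho]$ containing the spectra of all $P_t$, with $\rho>N/(1-H^2)$. Then $\gamma$ maps $\mathcal I$ into itself and $0\le\gamma'\le H^2$ there. Let $p_*$ be its fixed point in $\mathcal I$.

With square brackets denoting divided differences, define for $u,w\in\mathbb R$

$$
\mathcal L^{u,w}\phi=\alpha\phi'+\beta^2\phi[p,p,\gamma]+(u+w)\beta\,\phi[p,\gamma]+uw(\phi\circ\gamma-\phi).
$$

This operator preserves $C^\infty(\mathcal I)$. Away from the fixed points of $\gamma$ it equals

$$
\mathcal L^{u,w}\phi=b\,\phi'+(u+\lambda)(w+\lambda)(\phi\circ\gamma-\phi),\qquad \lambda=\frac{\beta}{\gamma-p},\quad b=\alpha-\beta\lambda .\tag{4.1}
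$$

Thus, away from $p_*$, the operator $\mathcal L^{u,u}$ describes motion along $\dot p=b(p)$, with jumps $p\to\gamma(p)$ at rate $(u+\lambda(p))^2$.

The first lemma is a case of the functional quantum Itô formula [18]. We prove it with the triangular matrices of Belavkin [3].

**Lemma 4.1.** *For $\phi\in C^2(\mathcal I)$, we have $d\phi(P)\sim\big(\mathcal L^{0,0}\phi,\ \beta\,\phi[p,\gamma],\ \phi\circ\gamma\big)(P)$.*

**Proof.** By (2.6), applying $P$ to an Itô process multiplies the column (drift, integrand, value) by

$$
\begin{pmatrix}p&\beta&\alpha\\0&\gamma&\beta\\0&0&p\end{pmatrix}
$$

evaluated at $P$. For a polynomial $\phi$, applying $\phi(P)$ multiplies the column by $\phi$ of this matrix. That matrix has diagonal $(\phi,\phi\circ\gamma,\phi)$, both superdiagonal entries equal to $\beta\phi[p,\gamma]$, and corner entry $\mathcal L^{0,0}\phi$. Apply this to a martingale and pair the result with the same martingale to get (2.4). Approximation in $C^2(\mathcal I)$ completes the proof. $\square$

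The jump rate is typically unbounded near $p_*$. We deal with this by Ovsyannikov's method of scales [12].

**Lemma 4.2.** *Let $\nu_t$, $s\le t\le T$, be signed measures on $\mathcal I$ with uniformly bounded total variation, such that*

$$
\nu_t(\phi)=\nu_s(\phi)+\int_s^t\nu_r(\mathcal L^{u,w}\phi)\,dr,\qquad\phi\in C^\infty(\mathcal I).\tag{4.2}
$$

*For each polynomial $\phi$, the function $\nu_t(\phi)$ is real analytic on $[s,T]$, with $j$-th derivative $\nu_t((\mathcal L^{u,w})^j\phi)$. In particular, $\nu_s$ determines all $\nu_t$.*

**Proof.** Write $\mathcal L=\mathcal L^{u,w}$ and $\mathcal I_r=\{p\in\mathbb C:\operatorname{dist}(p,\mathcal I)\le r\}$. Choose $\varepsilon>0$ such that $\alpha,\beta,\gamma$ are holomorphic near $\mathcal I_{2\varepsilon}$ and $|\gamma'|\le\vartheta<1$ there. For $\varepsilon\le r\le2\varepsilon$ we have $\gamma(\mathcal I_r)\subset\mathcal I_{\vartheta r}$. Hence $|\gamma(p)-p|\ge(1-\vartheta)\varepsilon$ on $\partial\mathcal I_r$.

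If $\phi$ is holomorphic near $\mathcal I_{2\varepsilon}$, so is $\mathcal L\phi$. Use (4.1) on $\partial\mathcal I_r$, Cauchy's estimate and the maximum principle to get

$$
\sup_{\mathcal I_r}|\mathcal L\phi|\le\frac c{r'-r}\sup_{\mathcal I_{r'}}|\phi|,\qquad\varepsilon\le r<r'\le2\varepsilon .
$$

Taking $j$ steps of length $\varepsilon/j$ gives

$$
\sup_{\mathcal I}|\mathcal L^j\phi|\le(ce/\varepsilon)^j\,j!\,\sup_{\mathcal I_{2\varepsilon}}|\phi| .
$$

The derivative formula follows by iterating (4.2), and this bound gives analyticity. Finally, polynomials determine measures on $\mathcal I$. $\square$

Write $\widehat P_t=P_t\otimes I$ on $\mathcal W_T=\mathcal W_t\otimes L^2(\mathcal F^W_{t,T})$. Let $\xi_u=\exp(uW_T-u^2T)$, which is a unit vector.

**Theorem 4.1.** *Under (H2), the operators $\widehat P_t$, $0\le t\le T$, commute. For each $u\in\mathbb R$, the martingale problem for $(\mathcal L^{u,u},C^\infty(\mathcal I))$ started at $Q$ has a unique càdlàg solution $(p_t)$ with values in $\mathcal I$. It is a Markov process, and its expectation $\mathbf E^u$ satisfies*

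$$
\big\langle\Phi(\widehat P_{t_1},\dots,\widehat P_{t_j})\xi_u,\xi_u\big\rangle=\mathbf E^u\,\Phi(p_{t_1},\dots,p_{t_j})\tag{4.3}
$$

*for all bounded Borel $\Phi$. In particular, without interaction the optimal cost of $\xi_u$ is $\mathbf E^up_T$.*

**Proof.** Put $e^u_{s,t}=\exp(u(W_t-W_s)-u^2(t-s)/2)$. For $x,x'\in\mathcal W_s$, Lemma 4.1 and polarization show that

$$
\nu_t(\phi)=e^{-uw(t-s)}\big\langle\phi(P_t)(xe^u_{s,t}),\,x'e^w_{s,t}\big\rangle\tag{4.4}
$$

solves (4.2). The pairs $(P_sx,x')$ and $(x,P_sx')$ give the same $\nu_s$. By Lemma 4.2 they give the same $\nu_t$. Repeating this on consecutive intervals, with different $u,w$ on each, we find

$$
\langle P_t((P_sx)e),\,x'e'\rangle=\langle P_t(xe),\,(P_sx')e'\rangle
$$

for all stochastic exponentials $e,e'$ of step functions on $[s,t]$. These are total in $L^2(\mathcal F^W_{s,t})$, so $\widehat P_s$ and $\widehat P_t$ commute.

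By the spectral theorem and Kolmogorov's extension theorem, (4.3) now defines an $\mathcal I$-valued process. Let $t_1,\dots,t_j\le s$. In (4.4) take $w=u$, $x'=e^{uW_s-u^2s}$ and $x=\Phi(\widehat P_{t_1},\dots,\widehat P_{t_j})x'$. With $\Phi=\Phi(p_{t_1},\dots,p_{t_j})$, equation (4.2) becomes

$$
\mathbf E^u\big[\Phi\,(\phi(p_t)-\phi(p_s))\big]=\int_s^t\mathbf E^u\big[\Phi\,\mathcal L^{u,u}\phi(p_r)\big]dr .
$$

Taking $\phi(p)=p$ and $\phi(p)=p^2$ shows that $p$ is continuous in $L^2$ and that $p_t+ct$ is a submartingale for large $c$. So $p$ has a càdlàg version, which solves the martingale problem.

By Lemma 4.2, the initial law of any solution determines its one-dimensional distributions. This implies uniqueness and the Markov property [5, Theorem 4.4.2]. $\square$

Under a nondegeneracy condition, the single process with $u=0$ gives the cost of every terminal state.

**Theorem 4.2.** *Assume (H2), that $\beta\not\equiv0$, and that $\alpha$ and $\beta$ have no common zero in $[0,\infty)$. Under $\mathbf E^0$, the process*

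$$
\chi_t=\int_0^t\frac{dp_r-\alpha(p_r)\,dr}{\beta(p_{r-})}\qquad(\text{with }1/0=0)
$$

*is a martingale with predictable bracket $t$. For $\xi\in\mathcal W_T$, let $\xi^\chi$ be obtained by replacing $W$ by $\chi$ in the expansion of $\xi$ in iterated integrals. Then $\xi\mapsto\xi^\chi$ is unitary onto $L^2(\sigma(p_t,\,t\le T))$, and*

$$
\langle P_T\xi,\xi\rangle=\mathbf E^0\big[p_T\,(\xi^\chi)^2\big].\tag{4.5}
$$

**Proof.** Write $\mathcal L=\mathcal L^{0,0}$. Let $a\in\mathcal I$ be one of the finitely many zeros of $\beta$. Put $\phi_\varepsilon(p)=\varepsilon\psi((p-a)/\varepsilon)$, where $\psi\in C_c^\infty(\mathbb R)$ and $\psi'(0)=1$.

If $a=p_*$, then $\lambda$ extends smoothly to $\mathcal I$. Otherwise $\mathcal L\phi_\varepsilon$ vanishes on a fixed neighbourhood of $p_*$ for small $\varepsilon$. In both cases (4.1) shows that $\mathcal L\phi_\varepsilon\to\alpha(a)\mathbf 1_{\{a\}}$ boundedly, while $\phi_\varepsilon\to0$ uniformly. Since $\alpha(a)\neq0$, the process spends zero time at $a$.

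The martingale $\mu_t=p_t-Q-\int_0^t\alpha(p_r)dr$ has bracket $\int_0^t\beta(p_r)^2dr$, because $\mathcal L(p^2)-2p\mathcal Lp=\beta^2$. Hence $\chi$ has bracket $t$.

By (4.3), the formula

$$
\mathcal J\,\Phi(p_{t_1},\dots,p_{t_j})=\Phi(\widehat P_{t_1},\dots,\widehat P_{t_j})1
$$

defines an isometry into $\mathcal W_T$. It turns multiplication by $p_t$ into $\widehat P_t$. If all $t_i\le s$, then $\mathcal J\Phi\in\mathcal W_s$, and (2.6) gives

$$
\mathcal J\big(\Phi\,(\mu_t-\mu_s)\big)=\int_s^t\beta(P_r)\mathcal J\Phi\,dW_r=\int_s^t\mathcal J\big(\Phi\,\beta(p_r)\big)dW_r .
$$

By density of elementary integrands, $\mathcal J\int\theta\,d\chi=\int\mathcal J\theta\,dW$ for every square integrable predictable $\theta$. By induction, $\mathcal J$ maps iterated integrals of $\chi$ to the corresponding integrals of $W$. So $\mathcal J$ is onto and $\mathcal J^{-1}\xi=\xi^\chi$, which proves (4.5). $\square$

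**Remark 4.1.** In particular $\chi$ has the chaotic representation property. The Azéma martingales of [4, 14] have generators of the same form, with $\alpha=0$, $\beta=1$ and $\gamma$ linear.

**Remark 4.2.** As $t\downarrow0$, we have $P_t1\to Q$ in $L^2$, while (2.4) gives $t^{-1}\langle P_tW_t,W_t\rangle\to\gamma(Q)$. If $\gamma(Q)\ne Q$, it follows that for small $t>0$ the operator $P_t$ is not multiplication by a functional of $W$.

## 5 Differential transcendence of the value

Assume (H2) and $FH\neq0$. Then $\gamma$ is an invertible Möbius map. Put

$$
q_1=-R/F^2,\qquad q_{j+1}=\gamma^{-1}(q_j).
$$

The function $\gamma(p)-p$ is strictly concave on $(q_1,\infty)$, tends to $-\infty$ at $q_1$, and is positive just to the left of $0$. So $\gamma$ has exactly one fixed point $q_\infty$ in $(q_1,0)$, and $\gamma'(q_\infty)>1$. The sequence $q_j$ therefore increases strictly to $q_\infty$, at a geometric rate. The rational function $\lambda$ is finite at every $q_j$, and $\lambda(q_1)=(C+DF)/(FH)$.

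**Lemma 5.1.** *Suppose $u+\lambda(q_j)\neq0$ for all $j\ge1$. Then, for $j\ge1$, the rational function $\phi_j=(\mathcal L^{u,u})^j\mathrm{id}$ has a pole at $q_j$ and no finite pole outside $\{q_1,\dots,q_j\}$.*

**Proof.** The function $\phi_1=\alpha+2u\beta+u^2(\gamma-p)$ is the sum of an affine function and

$$
-\frac{(C+DF+uFH)^2p^2}{R+F^2p}.
$$

This settles $j=1$. Assume the claim for $j$. If $p\notin\{q_1,\dots,q_{j+1}\}$, then $\phi_j$ is holomorphic at $p$ and at $\gamma(p)$. So its divided differences, and hence $\phi_{j+1}$, are holomorphic at $p$. At $q_{j+1}$, every term of (4.1) is holomorphic except $(u+\lambda)^2\,\phi_j\circ\gamma$, which has a pole. $\square$

**Theorem 5.1.** *Consider the problem without interaction under (H2), with $FH\ne0$. Let $u\notin\{-\lambda(q_j):j\ge1\}$. Suppose that $Q$ is transcendental over the field $\mathbb K=\mathbb Q(A,G,C,D,H,F,M,N,R,u)$; this excludes countably many $Q$. Then*

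$$
V(T)=\min_vJ_T\big(e^{uW_T-u^2T};v\big)
$$

*is real analytic on $[0,\infty)$. On no interval does it satisfy an equation $\Phi(T,V,V',\dots,V^{(r)})=0$ with $\Phi$ a nonzero real polynomial.*

**Proof.** Apply Lemma 4.2 to (4.4), with $s=0$, $w=u$, $x=x'=1$ and an arbitrarily large horizon. It shows that $V$ is analytic, and that its Taylor series at $0$ is

$$
S=\sum_{j\ge0}c_jT^j,\qquad c_j=\phi_j(Q)/j!\in\mathbb K(Q).
$$

Suppose $V$ satisfies such an equation on an interval. By analyticity, so does $S$. The equation is a linear dependence among monomials in $T,S,\dots,S^{(r)}$. These series have coefficients in $\mathbb K(Q)$, so they are already dependent over $\mathbb K(Q)$. We may therefore take the coefficients of $\Phi$ in $\mathbb K[Q]$. Since $Q$ is transcendental, we may treat it as an indeterminate.

We now use an argument of Hurwitz [8]. Choose such a $\Phi(T,y_0,\dots,y_r)$ of least degree in $y$. The series $a_i=\partial_{y_i}\Phi(T,S,\dots,S^{(r)})$ are then not all zero. Put $d=\min_i(\operatorname{ord}_Ta_i-i)$ and

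$$
\varrho(j,Q)=\sum_{i=0}^r\big([T^{d+i}]a_i\big)\,j(j-1)\cdots(j-i+1).
$$

This is a nonzero polynomial in $j$ over $\mathbb K(Q)$. For $S_j=\sum_{i<j}c_iT^i$, Taylor's formula gives

$$
\Phi(T,S_j,\dots,S_j^{(r)})=-\sum_ia_i\,(S-S_j)^{(i)}+O(T^{2(j-r)}).
$$

For large $j$, the coefficient of $T^{j+d}$ in this identity shows that

$$
\varrho(j,Q)\,c_j\in\mathbb K[Q,c_0,\dots,c_{j-1}].
$$

After clearing denominators we may assume that $\varrho$ is a polynomial in both variables.

By Lemma 5.1, $c_j$ has a pole at $q_j$ and $c_0,\dots,c_{j-1}$ do not. Hence $\varrho(j,q_j)=0$ for all large $j$. Since $q_j\ne q_\infty$, this remains true after dividing $\varrho$, over $\mathbb R$, by the largest possible power of $Q-q_\infty$. Then $\varrho(\cdot,q_\infty)$ is a nonzero polynomial. But

$$
|\varrho(j,q_\infty)|=|\varrho(j,q_\infty)-\varrho(j,q_j)|\le c\,j^{\deg\varrho}\,|q_j-q_\infty|\longrightarrow0,
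$$

which is impossible. $\square$

**Remark 5.1.** It follows that $V$ is not a rational function of $(T,y(T))$ for any solution of a system $\dot y=\Psi(T,y)$, $y\in\mathbb R^m$, with $\Psi$ rational. Otherwise $V,\dots,V^{(m)}$ would come from $m+1$ elements of $\mathbb R(T,y)$, and these are algebraically dependent over $\mathbb R(T)$. This excludes every finite system of constant-coefficient matrix Riccati and linear equations in the horizon.

**Remark 5.2.** The backward noise is responsible for this. If $D=H=F=0$, then $\gamma\equiv N$, and $\mathcal L^{u,u}$ maps $\psi=p/(1+\Sigma p)$ into the span of $1$, $\psi$ and $\partial_\Sigma\psi$. The equation $\partial_T\phi=\mathcal L^{u,u}\phi$ with $\phi|_{T=0}=\mathrm{id}$ then reduces to three rational differential equations. For example, $A=M=u=0$ and $C=R=1$ give

$$
V=\frac Q{1+\Sigma Q},\qquad \dot\Sigma=1+\frac{G^2\Sigma}{1+N\Sigma},\qquad\Sigma(0)=0 .
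$$

This is the Riccati equation of Lim–Zhou [11] in reversed time.

## 6 One scalar LQ problem and its mean-field perturbation

Let $Q>0$. Consider minimizing $Q\,\mathbb EY_0^2+\mathbb E\int_0^Tv^2dt$ subject to

$$
Y_t=1+\int_t^T(a\,\mathbb EY_s+v_s)\,ds+\int_t^T\big(\tfrac12Z_s+v_s\big)\,d\overleftarrow B_s-\int_t^TZ_s\,dW_s .\tag{6.1}
$$

Here

$$
\beta=-\frac{p^2}{2(1+p)},\qquad\gamma=\frac p{4(1+p)},\qquad\lambda=\frac{2p}{3+4p},\qquad b=-\frac{3p^2}{3+4p}.
$$

Take first $a=0$. By Theorem 4.1 the value is $\mathbf E[1/x_T]$. The process $x=1/p$ starts at $1/Q$, grows at speed $3x/(3x+4)$, and jumps to $4(x+1)$ at rate $4/(3x+4)^2$. Since no $\lambda(q_j)$ vanishes, Theorem 5.1 applies with $u=0$ to every transcendental $Q$.

For $a\neq0$ the value is $\langle\Pi_T1,1\rangle$. The last theorem, which covers (6.1), shows that $\Pi$ is then not unitarily equivalent to multiplication by any classical process.

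**Theorem 6.1.** *Assume (H2) and $H\beta(Q)\neq0$. Let $\bar A=A+a\mathbb E$ with $a\ne0$, and let all other barred data equal the unbarred ones. Then the operators $\Pi_t\otimes I$, $0\le t\le T$, on $\mathcal W_T$ do not all commute.*

**Proof.** Write $\bar\Xi(\Pi,P)=(\bar\alpha,\bar\beta,\bar\gamma)$. By Lemma 2.2, these processes and their adjoints are strongly continuous. We have $\bar\gamma=\gamma(P)$, $\bar\beta_0=\beta(Q)$, and

$$
\bar\alpha=M+2A\Pi+D^2P-(C\Pi+DFP)K^{-1}(C\Pi+DFP)+a(\Pi\mathbb E+\mathbb E\Pi).
$$

Suppose that the operators commute, and fix $s<t$. For $\psi\in L^2(\mathcal F^W_{s,t})$, define a self-adjoint operator $S^\psi$ on $\mathcal W_s$ by $\langle S^\psi x,x\rangle=\langle\Pi_t(x\psi),x\psi\rangle$. It commutes with $\Pi_s$. By (2.4), as $t\downarrow s$ we have the weak limits

$$
\frac{S^1-\Pi_s}{t-s}\to\bar\alpha_s,\qquad S^{(W_t-W_s)/\sqrt{t-s}}\to\gamma(P_s).
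$$

So $\Pi_s$ commutes with $\bar\alpha_s$ and with $\gamma(P_s)$. Since $H\ne0$, the map $\gamma$ is injective, and $\Pi_s$ commutes with $P_s$. The formula for $\bar\alpha$ now gives

$$
0=[\Pi_s,\Pi_s\mathbb E+\mathbb E\Pi_s]=[\Pi_s^2,\mathbb E].
$$

As $\Pi_s\ge0$, it commutes with $\mathbb E$. Thus $\Pi_s1$ is deterministic for all $s<T$. By (2.6) its martingale integrand $\bar\beta_s^*1$ vanishes. Letting $s\downarrow0$ gives $\beta(Q)=0$, a contradiction. $\square$
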